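# On Uniform Bayesian Consistency: Converses to the Walker–Hjort Theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walker and Hjort replaced the likelihood by its square root and obtained Hellinger consistency from Kullback–Leibler prior mass alone. We ask whether any other function of the density and the data can do better, when the guarantee must be uniform over priors and true densities. The square root attains the asymptotically best contraction radius, constant included. Every uniformly consistent pseudo-likelihood behaves as a strictly tempered likelihood on randomly scrambled copies of any two-density problem with bounded log-likelihood ratios, and an optimal one agrees there with the square root to first exponential order. No pseudo-likelihood allows Kullback–Leibler neighbourhoods to be replaced by Hellinger or total variation neighbourhoods, and we find exactly which $\phi$-divergences can replace them. For bounded densities and polynomial rates, using Hellinger neighbourhoods costs a factor of exact order $\log n$ in squared risk.

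KEYWORDS: Bayes nonparametrics, fractional posterior, generalised Bayes, minimum contrast, reverse hypercontractivity, robustness.

## 1. Introduction

It has become common to update a prior with something other than the likelihood. Proposals include powers of the likelihood, disparities (Hooker and Vidyashankar, 2014), density power scores (Ghosh and Basu, 2016), general losses (Bissiri, Holmes and Walker, 2016) and coarsened likelihoods (Miller and Dunson, 2019). Jewson (2026) gives a review. Each proposal attaches a weight to a density, using the data, and multiplies the prior by that weight.

One reason for doing so is consistency. The condition of Schwartz (1965), that all Kullback–Leibler neighbourhoods of the true density have positive prior mass, does not make the posterior Hellinger consistent. Barron, Schervish and Wasserman (1999) give a counter-example, recently re-examined by Bariletto and Walker (2025). Walker and Hjort (2001), from now on WH, showed that the condition does suffice once the likelihood is replaced by its square root. Their argument gives finite-sample bounds which hold for all priors and all true densities; see Zhang (2006) and Bhattacharya, Pati and Yang (2019).

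The WH solution has two apparent defects. It discounts the evidence in the data, and it needs Kullback–Leibler prior mass to reach a Hellinger conclusion. A density which is almost correct, but far too small on a rare event, therefore receives no credit. Methods built on pairwise tests avoid the second defect (Birgé, 2006; Baraud, Birgé and Sart, 2017), as do their Bayes-like versions (Baraud and Birgé, 2020; Baraud, 2024). In these methods, however, the weight of a density depends on its competitors. They give up a basic feature of Bayes' rule, that the odds between two densities do not depend on the rest of the prior.

Could a better substitute for the likelihood keep this feature and remove the defects? We show that, if the guarantee is to remain uniform, it could not.

Theorem 1 shows that no way of reweighting a prior improves asymptotically on the WH radius. Theorem 2 is a rigidity result. On scrambled copies of a problem with bounded log-likelihood ratios, every uniformly consistent pseudo-likelihood ranks densities by Kullback–Leibler divergence and strictly discounts the evidence. An optimal one discounts it by exactly one half. Theorems 3 and 4 show that no pseudo-likelihood has a uniform guarantee in terms of Hellinger prior mass, and identify the $\phi$-divergences for which there is such a guarantee. Theorem 5 finds the exact order of the loss for bounded densities and polynomial rates.

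The earlier negative results known to us concern particular criteria or classes of criteria, such as maximum likelihood and least squares (Birgé and Massart, 1993; Devroye and Lugosi, 2001, Chapter 6). Bernardo (1979) characterised the logarithm among smooth proper scoring rules which use only the value of the density at the observation. Here no locality, additivity, continuity or invariance is assumed. The least favourable densities depend on the sample size, and Section 5.3 shows that some uniformity is essential.

Let $x^n=(x_1,\ldots,x_n)$ be an independent sample from a Lebesgue density $f_0$ on $[0,1)$. Write

$$H^2(f)=\int(\sqrt f-\sqrt{f_0})^2,\qquad B(f)=-\log\int\sqrt{ff_0},\qquad D(f)=\int f_0\log(f_0/f),$$

so that $H^2=2(1-e^{-B})\le 2B$. A *pseudo-likelihood* is any sequence of jointly measurable functions $\mathcal L_n(f)=\mathcal L_n(f;x^n)$ with values in $[0,\infty)$. It may use the whole of $f$ and the whole sample, but not the prior $\Pi$. The pseudo-posterior is

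$$Q^n(\mathrm df)=\frac{\mathcal L_n(f)\,\Pi(\mathrm df)}{\int\mathcal L_n(f)\,\Pi(\mathrm df)},$$

with $Q^n=\Pi$ if the denominator is zero or infinite. WH take $\mathcal L_n(f)=\prod_i f^{1/2}(x_i)$.

Section 2 collects three lemmas. Section 3 deals with the square root and Section 4 with the Kullback–Leibler condition. Section 5 contains illustrations.

## 2. Random step densities

Divide $[0,1)$ into $N$ equal cells and give the cells independent labels with a common law $P$. A label contains *heights* $V_0,V_1,\ldots$, each with mean one and values in $[0,\Lambda]$. Let $f_j$ be the step density proportional to $V_j$, taken to be uniform if $V_j$ vanishes in every cell. A bar denotes an average over the $N$ cells.

We use two joint laws for the labels and the data. Under the *sampling law*, the labels are drawn first and $x^n$ is then sampled from $f_0$. Under the *planted law*, $x^n$ is drawn first, uniformly subject to occupying $n$ distinct cells. The labels are then drawn independently, from the tilted law $V_0\,\mathrm dP$ in the occupied cells and from $P$ elsewhere.

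**Lemma 1.** *Suppose $n^2\Lambda/N\to0$, where $n$, $\Lambda$ and $P$ may vary with $N$. Then the total variation distance between the two laws tends to zero. If $U$ is a function of the label with $0\le U\le\Lambda$ and $\mathrm E_PU\le1$, then $\bar U=\mathrm E_PU+o_p(1/n)$ under either law, and this remains so if the labels of the occupied cells are altered.*

*Proof.* For independent labels from $P$, the variance of $\bar U$ is at most $\Lambda/N$. Altering $n$ labels moves $\bar U$ by at most $n\Lambda/N$. This gives the second assertion.

The absolutely continuous part of the sampling law has density

$$\bar V_0^{-n}\prod_{i<n}(1-i/N)$$

with respect to the planted law. This tends to one in planted probability, which gives the first assertion. ∎

The next lemma is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013). Its use in converse theorems was developed by Liu, van Handel and Verdú (2020). We include a proof.

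**Lemma 2.** *Let $(X_c,X_c')$ be finitely many independent pairs, and let $0<s<1$. Suppose that the conditional law of each $X_c'$ given $X_c$ is at least $s$ times its marginal law. Then, for every event $F$ determined by $X'=(X_c')$,*

$$\mathrm E\{-\log\mathrm{pr}(F\mid X)\}\le-s^{-1}\log\mathrm{pr}(F).$$

*Proof.* It is enough to show, for bounded $h\ge0$, that

$$\exp\mathrm E\log\mathrm E\{h(X')\mid X\}\ge\|h\|_s:=\{\mathrm Eh^s(X')\}^{1/s}.\tag{1}$$

We first note that

$$\log\{s+(1-s)y\}\ge(y^s-1)/s-s(y-1),\qquad y\ge0.\tag{2}$$

The two sides agree at $y=1$. With $w=s+(1-s)y$, their difference has derivative $(1-s)/w+s-y^{s-1}$. For $y\le1$ this is nonpositive, since $y^{1-s}\le w\le1$. For $y\ge1$ it is at least $(1-s)/y+s-y^{s-1}\ge0$.

Consider one pair, and scale $h$ so that $\mathrm Eh=1$. The conditional law of $X'$ is $s\mu+(1-s)\kappa(\cdot\mid X)$, where $\mu$ is the marginal law and the kernel $\kappa$ also has output law $\mu$. By Jensen's inequality and (2),

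$$\mathrm E\log\mathrm E(h\mid X)\ge\mathrm E\log\{s+(1-s)h\}\ge(\mathrm Eh^s-1)/s\ge s^{-1}\log\mathrm Eh^s.$$

For several pairs use induction. Let $h_y$ be $h$ with its last argument fixed at $y$. The geometric mean $Z\mapsto\exp\mathrm E\log Z$ is concave. Hence the geometric mean of $\mathrm E(h\mid X)$ over all coordinates of $X$ except the last is at least the average of $\|h_y\|_s$ under the conditional law of $y$. Applying the one-pair case to $y\mapsto\|h_y\|_s$ gives (1). ∎

The number of pairs does not appear in this bound. We can therefore pass from one coupling to all couplings, however many cells there are.

**Lemma 3.** *In the setting of Lemma 2, let $S$ and $S'$ be real functions of $X$ and $X'$ respectively, and let $0<\theta<1$. If*

$$\mathrm{pr}(S'\ge S)<\theta^{1+1/(s\theta)},$$

*then $\mathrm{pr}(S'\ge S)\le2\theta$ under every joint law with the same two marginals.*

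*Proof.* Choose $\tau$ with $\mathrm{pr}(S<\tau)\le\theta\le\mathrm{pr}(S\le\tau)$. Put $G=\{S\le\tau\}$ and $F=\{S'\ge\tau\}$. If $\mathrm{pr}(F)\ge\theta$, Lemma 2 gives

$$\mathrm E\{-\log\mathrm{pr}(F\mid X)\mid G\}\le(s\theta)^{-1}\log(1/\theta).$$

Jensen's inequality then gives $\mathrm{pr}(F\cap G)\ge\theta^{1+1/(s\theta)}$, contrary to the hypothesis. Thus $\mathrm{pr}(F)<\theta$. Under any coupling, $S'\ge S$ implies $S<\tau$ or $S'\ge\tau$. ∎

## 3. Optimality and rigidity of the square root

Suppose that

$$\Pi\{f:D(f)\le a\}\ge e^{-nr}.\tag{3}$$

The WH pseudo-posterior then satisfies

$$\mathrm E\int B(f)\,Q^n(\mathrm df)\le r+\tfrac12a.\tag{4}$$

This form of their result is known; see Zhang (2006). To verify it, put $R_n(f)=\prod_if(x_i)/f_0(x_i)$ and omit densities with $B=\infty$, for which $R_n=0$ almost surely. Jensen's inequality gives

$$n\int B\,\mathrm dQ^n\le\log\int e^{nB}R_n^{1/2}\,\mathrm d\Pi-\log\int R_n^{1/2}\,\mathrm d\Pi.$$

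The first integral on the right has mean at most one, so its logarithm has mean at most zero. Restricting the second integral to the set in (3), and using Jensen's inequality again, bounds the mean of the last term by $nr+na/2$.

The radius in (4) cannot be reduced, even by a procedure which inspects the prior. By a *rule* we mean any map from a finitely supported prior and a sample to a distribution $Q^n$ on the support of that prior, measurable in the sample.

**Theorem 1.** *Let $a_n\ge0$, $nr_n\to\infty$ and $0<\eta<1$. For every rule there are true densities and finitely supported priors, depending on $n$ and satisfying (3) with $a=a_n$ and $r=r_n$, such that*

$$\mathrm E\,Q^n\{f:B(f)>(1-\eta)(r_n+\tfrac12a_n)\}\to1.$$

*If $a_n=0$, the prior can be taken to give mass at least $e^{-nr_n}$ to $f_0$ itself.*

*Proof.* This is a random coding argument, using uniform densities on unions of cells as in the counter-example of Barron et al. (1999). Fix a large $n$ and put

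$$M=\lfloor e^{nr}\rfloor,\qquad r'=r-\sqrt{r/n},\qquad a'=(1-1/n)a,\qquad \pi=e^{-r'}.$$

Let $V_1,\ldots,V_M$ be independent, each equal to $1/\pi$ with probability $\pi$ and zero otherwise. The prior is uniform on $f_1,\ldots,f_M$. For a given index $i$, let $V_0=e^{a'}V_i$ with probability $e^{-a'}$ and $V_0=0$ otherwise, using an independent coin.

As $N\to\infty$, the $f_j$, $1\le j\le M$, are distinct with probability tending to one. Also $D(f_i)\to a'$ and $B(f_j)\to r'+a'/2$ for $j\ne i$, in probability. When $a=0$ we have $f_i=f_0$. Thus (3) holds with probability tending to one.

Let $q_i$ be the mass which the rule gives to $f_i$, set to zero if $f_1,\ldots,f_M$ are not distinct. Let $P^*$ be the law under which $x^n$ is uniform on distinct cells and independent of all the heights $V_1,\ldots,V_M$. Since $\sum_iq_i\le1$, some $i$ has $\mathrm E^*q_i\le1/M$.

For this $i$, the planted law of the data and these heights has density at most $\pi^{-n}$ with respect to $P^*$. The planted mean of $q_i$ is therefore at most

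$$(M\pi^n)^{-1}\le2e^{-\sqrt{nr}}.$$

Apply Lemma 1, take $N$ large, and choose a suitable realisation of the labels. Since $(r'+a'/2)/(r+a/2)\to1$, the result follows. ∎

We next ask which pseudo-likelihoods have a guarantee of this kind at all. We shall use the guarantee only for priors with an atom at the true density. For $b>0$, define the *tolerance* $\rho(b)$ as the supremum of those $r\ge0$ for which

$$\sup\big[\mathrm E\,Q^n\{f:B(f)>b\}:\ f_0\text{ and }\Pi\text{ with }\Pi(\{f_0\})\ge e^{-nr}\big]\to0.$$

We call the pseudo-likelihood *uniformly consistent*, or say that condition (U) holds, if $\rho(b)>0$ for every $b>0$.

By Theorem 1, $\rho(b)\le b$ always. For the power $\prod_if^\beta(x_i)$, with $0<\beta<1$, Hölder's inequality gives

$$\int f^\beta f_0^{1-\beta}\le\exp\{-2\min(\beta,1-\beta)B(f)\}.$$

Together with $Q^n(A)\le e^{nr}\int_AR_n^\beta\,\mathrm d\Pi$, this shows that

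$$\rho(b)\ge2b\min(\beta,1-\beta).\tag{5}$$

So all fractional powers satisfy (U), and the square root has the largest possible tolerance.

A converse cannot hold at every pair of densities. For example, multiply the square root by the indicator that $f$ is within Kolmogorov distance $n^{-1/4}$ of the empirical distribution. The tolerance is unchanged, but any fixed wrong density eventually has weight zero. We therefore scramble the problem, so that the misfit of a density cannot be seen by looking at that density alone.

Let $p_0,p_1,p_2$ be densities on a standard Borel space, and let $P_0$ and $\mathrm E_0$ refer to $p_0$. Assume that $Y_j=\log(p_j/p_0)$ satisfies $|Y_j|\le C$ almost surely under $P_0$, for $j=1,2$. For the rest of this section take

$$L=n^2,\qquad N=\lceil e^{2L}\rceil,\qquad\Lambda=2e^L,$$

with $n$ large, so that Lemma 1 applies.

Let $\nu$ have density $1/(Lv^2)$ on $[1,e^L]$ and its remaining mass at zero. It has mean one, $\nu(0,\infty)\le1/L$, and $\int\sqrt v\,\mathrm d\nu\le2/L$. A change of variable shows that, for $|W|\le C$,

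$$\begin{gathered}\text{the image of }L^{-1}e^{-u}\,\mathrm du\,P_0(\mathrm dz),\quad C\le u\le L-C,\\ \text{under }(u,z)\mapsto e^{u+W(z)}\text{ is at most }(\mathrm E_0e^W)\,\nu.\end{gathered}\tag{6}$$

Give a cell the mark $(u,z)$ according to the subprobability measure in (6), and otherwise leave it blank. In a marked cell put

$$V_0=e^uL/(L-2C),\qquad V_j=e^{u+Y_j(z)},\quad j=1,2.$$

In a blank cell put $V_0=0$, and draw $V_1,V_2$ independently from the laws which make the overall law of each equal to $\nu$. These laws exist by (6), since $\mathrm E_0e^{Y_j}\le1$. We call $(f_0,f_1,f_2)$ the *scrambled copy* of $(p_0,p_1,p_2)$. Its construction does not involve the pseudo-likelihood.

The copy has asymptotically the same likelihood ratios as the original. By Lemma 1, $\log(f_j/f_0)=Y_j(z)+o_p(1/n)$ uniformly over the marked cells. The $z$-marks of the observations are, up to a vanishing total variation error, a sample from $P_0$. Also $D(f_j)$ and $H(f_j)$ converge in probability to their values in the original problem. In particular,

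$$\prod_{i=1}^n\frac{f_1(x_i)}{f_2(x_i)}=\exp\{n\Delta+o_p(n)\},\qquad\Delta=\mathrm E_0(Y_1-Y_2).$$

We number the densities so that $\Delta\ge0$; thus $p_1$ is at least as close to $p_0$ as $p_2$ in Kullback–Leibler divergence.

**Theorem 2.** *Let the pseudo-likelihood satisfy (U). Draw a scrambled copy as above, and then a sample from $f_0$.*

*(i) If $0<b<\Delta/2$ and $0<r<\rho(b)$, then, with probability tending to one,*

$$e^{nr}<\frac{\mathcal L_n(f_1)}{\mathcal L_n(f_2)}<e^{n(\Delta-r)}.$$

*If $\Delta=0$, the ratio is $\exp\{o_p(n)\}$.*

*(ii) If the tolerance is optimal, that is $\rho(b)=b$ for all $b$, then*

$$\frac{\mathcal L_n(f_1)}{\mathcal L_n(f_2)}=\Big\{\prod_{i=1}^n\frac{f_1(x_i)}{f_2(x_i)}\Big\}^{1/2}\exp\{o_p(n)\}.$$

Condition (U) only compares a density with the true one, whereas $f_1$ and $f_2$ may both be wrong. We shall join them by a chain in which each link can be read as a comparison with a true density.

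Let $\xi=(x_i,u_i,z_i)_{i\le n}$, where $x^n$ is uniform on distinct cells, the $u_i$ are uniform on $[0,L]$, and the $z_i$ have law $P_0$, all independently. For a bounded function $Y$, a *$Y$-density* is a random step density with height $\exp\{u_i+Y(z_i)\}$ in the cell of $x_i$, whose other heights are, given $\xi$, independent with law $\nu$. Write $\mathcal L[Y]$ for its pseudo-likelihood. This fixes the conditional law of each $\mathcal L[Y]$ given $\xi$, but leaves the coupling of different $Y$-densities free.

**Lemma 4.** *Assume (U). Let $Y$ and $Y'$ be bounded, and put $W=Y'-Y$. Suppose $k>0$, $b>0$ and $t\in\mathbb R$ satisfy*

$$\mathrm E_0e^W<e^k,\qquad\mathrm E_0e^{W/2}<e^{k-b},\qquad t>k-\rho(b).$$

*Then $\mathcal L[Y']<e^{nt}\mathcal L[Y]$ with probability tending to one, whatever the coupling.*

*Proof.* We first treat $Y=0$ and one particular coupling. Let $C$ bound $|W|$. Each label contains three independent items: a height $V_0\sim\nu$, a mark $z\sim P_0$, and a coin with probability $e^{-k}$ of heads. If the coin shows heads and $C\le\log V_0\le L-C$, put $V_1=V_0e^{W(z)}$. Otherwise draw $V_1$ afresh from a law $\nu^*$, chosen as follows.

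By (6), the first alternative contributes to the law of $V_1$ a measure $\nu'\le\lambda\nu$, where $\lambda=e^{-k}\mathrm E_0e^W<1$. Its total mass is $p\le1/L$. Take $\nu^*=(\nu-\nu')/(1-p)$. Then $V_1\sim\nu$ and $(1-\lambda)\nu\le\nu^*\le2\nu$. Consequently,

$$\text{the law of }V_1\text{ given }V_0\text{ is at least }s\nu,\qquad s=(1-e^{-k})(1-\lambda),\tag{7}$$

and $s$ does not depend on $n$. Moreover,

$$\mathrm E_P\sqrt{V_0V_1}\le e^{-k}\mathrm E_0e^{W/2}+8/L^2.$$

By Lemma 1, $f_1$ belongs to $A=\{f:B(f)>b\}$ with probability tending to one, whatever is done to the labels of the occupied cells.

Choose $0<r<\rho(b)$ with $t>k-r$. Let $\mu$ be the conditional law of $f_1$ given all the heights $V_0$. Further conditioning on the data does not change it, under either the sampling or the planted law. Consider the prior

$$\Pi=e^{-nr}\delta_{f_0}+(1-e^{-nr})\mu(\cdot\mid A),$$

with $\Pi=\delta_{f_0}$ if $\mu(A)=0$. By the definition of tolerance, $Q^n(A)\to0$ in probability under the sampling law, and hence under the planted law.

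Take $n$ so large that $e^{-nr}\le\frac12$. If $Q^n(A)<\frac12$ and $\mu(A)>0$, then $Q^n\ne\Pi$, so the denominator of $Q^n$ is positive and finite, and

$$\int_A\mathcal L_n\,\mathrm d\mu<2e^{-nr}\mathcal L_n(f_0).$$

Markov's inequality gives

$$\mu\{f\in A:\mathcal L_n(f)\ge e^{nt}\mathcal L_n(f_0)\}\le2e^{-n(r+t)},$$

which is also true if $\mu(A)=0$.

Work under the planted law, and let $G$ be the event that all occupied cells show heads. It has probability $e^{-nk}$ and is independent of the data and the heights $V_0$. Therefore

$$\mathrm{pr}\{\mathcal L_n(f_1)\ge e^{nt}\mathcal L_n(f_0)\mid G\}\le\mathrm{pr}(f_1\notin A\mid G)+\mathrm{pr}\{Q^n(A)\ge\tfrac12\}+2e^{n(k-r-t)}\to0.$$

Given $G$, the values of $\log V_0$ in the occupied cells are independent and uniform on $[0,L]$, so $f_0$ is a $0$-density. Outside an event of probability at most $2nC/L$, $f_1$ coincides with a $W$-density. This proves the assertion for $Y=0$ when the unoccupied cells carry independent copies of $(V_0,V_1)$.

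For this coupling let $q(\xi)$ be the conditional probability that $\mathcal L[W]\ge e^{nt}\mathcal L[0]$. It is defined for all real values of the $u_i$, and we have shown that $q(\xi)\to0$ in probability.

For general $Y$, obtain $\xi'$ from $\xi$ by replacing $u_i$ with $u_i+Y(z_i)$. The laws of $\xi$ and $\xi'$ differ by at most $n\sup|Y|/L$ in total variation, so $q(\xi')\to0$ in probability too. The $Y$- and $Y'$-densities for $\xi$ are the $0$- and $W$-densities for $\xi'$. By (7), Lemma 3 applies to the unoccupied cells, conditionally on $\xi$. For every coupling and every $0<\theta<1$, it gives

$$\mathrm{pr}\{\mathcal L[Y']\ge e^{nt}\mathcal L[Y]\}\le2\theta+\mathrm{pr}\{q(\xi')\ge\theta^{1+1/(s\theta)}\}.$$

Let $n\to\infty$ and then $\theta\to0$. ∎

*Proof of Theorem 2.* Under the planted law of the scrambled copy, $f_1$ and $f_2$ are a $Y_1$-density and a $Y_2$-density, except that the $u_i$ are uniform on $[C,L-C]$. This exception costs at most $2nC/L$ in total variation. By Lemma 1, it is therefore enough to compare $\mathcal L[Y_1]$ and $\mathcal L[Y_2]$. Any intermediate densities can be adjoined independently given $\xi$. All comparisons of pseudo-likelihoods below hold with probability tending to one.

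We first show that, for bounded $Y$ and $Y'$,

$$\mathrm E_0Y'<\mathrm E_0Y\quad\text{implies}\quad\mathcal L[Y']<\mathcal L[Y].\tag{8}$$

For a large fixed integer $m$, the function $W=(Y'-Y)/m$ has $\mathrm E_0e^W<1$. Hence $\mathrm E_0e^{W/2}<e^{-b'}$ for some $b'>0$. Apply Lemma 4, with $b'$, $0<k<\rho(b')$ and $t=0$, to each of the $m$ steps from $Y+jW$ to $Y+(j+1)W$. This proves (8).

Now let $b$ and $r$ be as in (i). Use (8), followed by Lemma 4 with $W=-2b$, $0<k<\rho(b)-r$ and $t=-r$, to get

$$\mathcal L[Y_2]<\mathcal L[Y_1-2b]<e^{-nr}\mathcal L[Y_1].$$

Next choose $\Delta<c<k<\Delta+\rho(b)-r$. Since $k-c/2>b$, Lemma 4 applies with $W=c$ and $t=\Delta-r$. Together with (8), it gives

$$\mathcal L[Y_1]<\mathcal L[Y_2+c]<e^{n(\Delta-r)}\mathcal L[Y_2].$$

These strict inequalities also show that both pseudo-likelihoods are positive.

If $\Delta=0$, take any $0<c<k$, with $b=c/2$ and $t=k$. The last argument gives $\mathcal L[Y_1]<e^{nk}\mathcal L[Y_2]$, and the same holds with the indices exchanged. This proves (i). Part (ii) follows by letting $b$ and $r$ increase to $\Delta/2$ when $\Delta>0$, and directly when $\Delta=0$. ∎

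*Remark.* Both ends of (i) are attained. For the power $\beta$, (5) and Theorem 2 confine the exponent to the interval between $\beta\Delta$ and $(1-\beta)\Delta$, and its actual value is $\beta\Delta$. The upper bound also shows that the ordinary likelihood fails (U).

## 4. The Kullback–Leibler condition

We now drop condition (U). We also allow $\mathcal L_n$ to be randomised, meaning that it may depend on an auxiliary random variable independent of the data.

Let $\phi$ be finite and convex on $(0,\infty)$, zero at one and positive elsewhere, with $\phi(0)$ defined as a limit. Put

$$D_\phi(f)=\int_{f_0>0}f_0\,\phi(f/f_0).$$

The choices $(\sqrt u-1)^2$, $|u-1|$ and $u-1-\log u$ generate the Hellinger, total variation and Kullback–Leibler neighbourhoods respectively.

**Theorem 3.** *Fix $\phi$, integers $K\ge16$ and $\ell\ge2$, and $0<\delta<\frac14$. Let $M$ be an integer with*

$$\log M\ge(1+\ell K^\ell/\delta)\log(1/\delta).$$

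*For every $n$ and every $\mathcal L_n$, possibly randomised, there are step densities $f_0,g,f_1,\ldots,f_M$, all bounded by $K^\ell$, such that*

$$H^2(g)<2/\ell,\qquad D_\phi(g)<2\phi(K^{-\ell})/\ell,\qquad H^2(f_j)>2-4K^{-1/2}\quad(1\le j\le M),$$

*while the number $T$ of indices $j\ge1$ with $\mathcal L_n(f_j)\ge\mathcal L_n(g)$ satisfies*

$$\mathrm E\{1/(1+T)\}\le4\delta.$$

*In particular, the uniform prior on $g,f_1,\ldots,f_M$ has $\mathrm E\,Q^n(\{g\})\le4\delta$.*

For large $K$ and $\ell$, one member of the model is almost correct and all the others are almost singular to the truth. The size of the model does not depend on $n$. Yet, however large the sample, there is such a model in which the good density is overlooked.

*Proof.* Put $\Sigma=\sum_{j=0}^{\ell-1}K^{-j}<2$ and $h_j=\Sigma K^j/\ell$. A density has *level* $j$ in a cell if its height there is $h_j$. The probabilities $\pi_j=K^{-j}/\Sigma$, $0\le j<\ell$, satisfy $\pi_jh_j=1/\ell$.

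Each label contains an index $J$, with

$$P(J=j)=K^{-j}/\Sigma\quad(1\le j\le\ell),\qquad P(J=0)=1-1/K.$$

The true height is $V_0=h_J$ if $J\ge1$, and zero if $J=0$. Under the tilted law, $J$ is uniform on $\{1,\ldots,\ell\}$.

The level of $g$ is $J$ modulo $\ell$. Given $J$, the levels of $f_1,\ldots,f_M$ are independent, with the following common law. If $J\ge1$, the level is $J-1$ with probability $1-K^{-\ell}$, and otherwise is drawn uniformly from $\{0,\ldots,\ell-1\}$. If $J=0$, it is $j$ with probability

$$\pi_j+\frac{K^{-\ell}}{K-1}\Big(\pi_j-\frac1\ell\Big).$$

These numbers sum to one. Since $\pi_j\ge K^{1-\ell}/2$, every transition probability from $J$ to a level is at least $s=K^{-\ell}/\ell$.

Summing over $J$ gives the property we need. Under $P$, the level of $g$ and the level of each $f_j$, $j\ge1$, have the same law $(\pi_j)$. Under the tilted law they also have the same law, now uniform on $\{0,\ldots,\ell-1\}$.

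Work under the planted law and condition on $x^n$ and the auxiliary variable. Then $\mathcal L_n(g)$ and $\mathcal L_n(f_1)$ have the same distribution. Choose $\tau$ with

$$\mathrm{pr}\{\mathcal L_n(g)>\tau\}\le\delta\le\mathrm{pr}\{\mathcal L_n(f_1)\ge\tau\}.$$

Let $Z$ be the probability that $\mathcal L_n(f_1)\ge\tau$, given also the indices $J$ of all cells. Lemma 2 gives $\mathrm E(-\log Z)\le s^{-1}\log(1/\delta)$. By Markov's inequality, with probability at least $1-\delta$,

$$Z\ge\delta^{1/(s\delta)}\ge1/(M\delta).$$

Given the indices, $g$ is fixed, and the number $T'$ of $j\ge1$ with $\mathcal L_n(f_j)\ge\tau$ is binomial with parameters $M$ and $Z$. The conditional mean of $1/(1+T')$ is at most $1/(MZ)$. Also $T\ge T'$ whenever $\mathcal L_n(g)\le\tau$. The planted mean of $1/(1+T)$ is therefore at most $3\delta$. By Lemma 1, its sampling mean is at most $3\delta+o(1)$ as $N\to\infty$ with everything else fixed.

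It remains to check the distances. Under the tilted law, the ratio of the height of $g$ to $V_0$ is $K^{-\ell}$ with probability $1/\ell$, and one otherwise. Hence, in probability,

$$H^2(g)\to2(1-K^{-\ell/2})/\ell,\qquad D_\phi(g)\to\phi(K^{-\ell})/\ell.$$

Similarly, $\int\sqrt{f_jf_0}$ has a limit no larger than $K^{-1/2}+K^{-\ell}K^{\ell/2}<2K^{-1/2}$. All heights are strictly below $K^\ell$, and the normalising constants tend to one.

The stated bounds on the densities thus hold with probability tending to one. For large $N$, some realisation of the labels satisfies them and has $\mathrm E\{1/(1+T)\}\le4\delta$. Finally, $g$ differs from every $f_j$, $j\ge1$, and $Q^n(\{g\})\le1/(1+T)$. ∎

Call $\phi$ *adequate* if some pseudo-likelihood has the following property. For each $\varepsilon>0$ there are $a,r>0$ such that

$$\limsup_{n\to\infty}\ \sup\big[\mathrm E\,Q^n(H>\varepsilon):\ f_0\text{ and }\Pi\text{ with }\Pi(D_\phi\le a)\ge e^{-nr}\big]\le\varepsilon.$$

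This asks for a uniform version of the WH theorem with $D_\phi$ in place of $D$, but with no particular rate or constant.

**Theorem 4.** *The function $\phi$ is adequate if and only if*

$$\liminf_{u\downarrow0}\frac{\phi(u)}{\log(1/u)}>0.\tag{9}$$

*When it is adequate, the square root of the likelihood already has the required property.*

*Proof.* Under (9), for each $\eta>0$ there is a constant $C_\eta$ with $\log(1/u)\le\eta+C_\eta\phi(u)$ for all $u\ge0$. Hence $D\le\eta+C_\eta D_\phi$. By (4), the square root satisfies

$$\mathrm E\,Q^n(H>\varepsilon)\le(2r+\eta+C_\eta a)/\varepsilon^2.$$

Choose $\eta$, and then $a$ and $r$, small enough.

Suppose (9) fails. Since $\phi$ decreases on $(0,1]$, we have $\liminf_\ell\phi(16^{-\ell})/\ell=0$. Given $a,r>0$, choose $\ell\ge2$ with $2\phi(16^{-\ell})/\ell\le a$. Apply Theorem 3 with $K=16$, $\delta=1/16$ and a fixed admissible $M$. For large $n$ the prior mass $1/(M+1)$ of $g$ exceeds $e^{-nr}$, and yet $\mathrm E\,Q^n(H>1)\ge3/4$. The property fails at $\varepsilon=1/2$. ∎

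Thus a $\phi$-divergence can replace $D$ only if making it small already forces $D$ to be small. The Hellinger and total variation distances are not adequate.

## 5. Illustrations

**5.1 Bounded densities.** The bound on the densities in Theorem 3 grows as $g$ approaches $f_0$. With a fixed bound, Hellinger prior mass does give a rate, and we can find the best one. Let $\varepsilon_n=n^{-\gamma}$ with $0<\gamma<\frac12$. Let $\mathcal R_n(\mathcal L)$ be the supremum of $\mathrm E\int H^2\,\mathrm dQ^n$ over all $f_0\le2$ and all priors with

$$\Pi(H\le\varepsilon_n)\ge\exp(-n\varepsilon_n^2).\tag{10}$$

**Theorem 5.** *There are constants $c_1,c_2>0$, depending only on $\gamma$, such that for all large $n$*

$$c_1\varepsilon_n^2\log n\le\inf_{\mathcal L}\mathcal R_n(\mathcal L)\le c_2\varepsilon_n^2\log n.$$

*The upper bound is attained by $\mathcal L_n(f)=\prod_i\{f(x_i)+1/n\}^{1/2}$. The lower bound holds even if the priors are confined to densities bounded by 2.*

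*Proof.* Put $\tilde f=(nf+1)/(n+1)$. Its squared Hellinger distance from $f$ is at most $2/n$, and $f_0/\tilde f\le2(n+1)$. We use the standard inequality

$$D(f)\le\{2+\log\sup(f_0/f)\}H^2(f);$$

see Birgé and Massart (1998). It shows that $D(\tilde f)=O(\varepsilon_n^2\log n)$ uniformly over $H(f)\le\varepsilon_n$. Apply (4) to the prior induced on $\tilde f$, and use the triangle inequality to return to $f$. This gives the upper bound.

For the lower bound, fix $0<\kappa<\min(2\gamma,1-2\gamma)$ and take

$$K=16,\qquad\delta=1/8,\qquad\ell=\lfloor\kappa\log n/\log16\rfloor,\qquad m=\ell\varepsilon_n^2/2.$$

Take the smallest $M$ allowed in Theorem 3. For large $n$ we have $mK^\ell\le1$ and $\log(M+1)\le n\varepsilon_n^2$.

For a density $f$, let $f^\circ(x)=2mf(2x)$ on $[0,\frac12)$ and $f^\circ(x)=2(1-m)$ on $[\frac12,1)$. This map multiplies squared Hellinger distances by $m$, and takes densities bounded by $K^\ell$ to densities bounded by 2.

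A sample $x^n$ from $f_0$ can be turned into a sample $y^n$ from $f_0^\circ$ without knowing $f_0$. Independently for each $i$, put $y_i=x_i/2$ with probability $m$, and otherwise draw $y_i$ uniformly from $[\frac12,1)$. Hence $f\mapsto\mathcal L_n(f^\circ;y^n)$ is a randomised pseudo-likelihood, and Theorem 3 applies to it.

Take the true density $f_0^\circ$ and the uniform prior on $g^\circ,f_1^\circ,\ldots,f_M^\circ$. Then $H^2(g^\circ)<2m/\ell=\varepsilon_n^2$, so (10) holds. All the other densities have $H^2>m$, and together they receive expected mass at least one half. The risk is at least $m/2$. ∎

A procedure which may inspect the prior avoids the logarithm. Consider the densities in the support whose Hellinger balls of radius $2\varepsilon_n$ have prior mass at least $\exp(-n\varepsilon_n^2)$. Take a maximal subset with mutual distances greater than $4\varepsilon_n$. It has at most $\exp(n\varepsilon_n^2)$ members, and under (10) one of them is within $5\varepsilon_n$ of $f_0$.

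Selection by pairwise tests among $M$ densities has squared Hellinger risk at most a constant times $\min H^2+(1+\log M)/n$ (Birgé, 2006). Here this is $O(\varepsilon_n^2)$. The factor $\log n$ is therefore a cost of weighting each density without reference to the others.

**5.2 Minimum contrast estimators.** Let $\Gamma_n(f;x^n)$ be any real-valued measurable criterion which does not depend on the model. Let $\hat f$ minimise it over a finite model, with ties broken uniformly at random. Examples are averages of scoring rules, distances from a preliminary density estimate, and penalised versions of either.

Apply Theorem 3 to $\mathcal L_n=e^{-\Gamma_n}$. The conditional probability of selecting $g$ is at most $1/(1+T)$. It follows that no such estimator satisfies

$$\mathrm E\,H^2(\hat f)\le C\min_{f\in\mathcal F}H^2(f)+\omega(n,|\mathcal F|)$$

for all $f_0$ and all finite models $\mathcal F$, with a fixed constant $C$ and with $\omega(n,M)\to0$ for each $M$. The same holds in total variation. In that metric, selection based on pairs of candidates achieves $C=3$ (Devroye and Lugosi, 2001, Chapter 6). The dependence of these robust criteria on the model is thus necessary.

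**5.3 A fixed prior and a fixed density.** Theorem 4 has no pointwise counterpart. Let $\hat f_n$ be the histogram with $\lceil\sqrt n\rceil$ equal bins, which is almost surely $L_1$ consistent for every $f_0$ (Devroye and Györfi, 1985). In the spirit of Hooker and Vidyashankar (2014), take

$$\mathcal L_n(f)=\exp(-n\|f-\hat f_n\|_1).$$

Once $\|\hat f_n-f_0\|_1\le\varepsilon$,

$$Q^n(\|f-f_0\|_1>4\varepsilon)\le e^{-n\varepsilon}/\Pi(\|f-f_0\|_1\le\varepsilon).$$

So there is consistency throughout the Hellinger support. The bound applies only after the histogram has resolved $f_0$, however, and the prior mass says nothing about when that happens. The guarantee (4) involves no such delay, and it is guarantees of that kind to which our converses apply.

## 6. Discussion

WH chose the exponent one half because it suits the Hellinger distance, and noted that other exponents also give consistency. Their choice turns out to be optimal in the worst case among all ways of reweighting a prior. On scrambled problems, every pseudo-likelihood with the same tolerance reproduces it to first exponential order.

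The results also bear on the search for robust generalised posteriors. One can have odds between two densities which do not depend on the rest of the prior, as with WH. One can have a uniform guarantee from Hellinger prior mass, as with methods based on tests. Theorem 3 shows that one cannot have both. A pseudo-likelihood can still be robust on a restricted class of densities, or in a weaker metric.

Our least favourable densities oscillate on very fine scales, and we have not determined how much smoothness removes the obstruction. Nor have we tried to minimise the size $M$ of the model in Theorem 3. The best approximation factor available to a minimum contrast estimator, as a function of $M$, remains open.
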